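\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Second-Moment Proof of Conformal Coverage for Overlapping Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction regions for multivariate time series are often calibrated on dependent residuals that also determine the shape of the region. Yu, Zou, Pulkkinen and Chen bounded the coverage error of such a region when the errors are strongly mixing and the covariance matrix is estimated by thresholding. We give a short proof of their theorem from two variance calculations. The test score is compared with one deterministic level at a time, so uniform convergence of the empirical distribution is unnecessary. The diagonal terms of their bound absorb the sampling error of the whole covariance matrix, so Nagaev-type tail inequalities are also unnecessary. The proof has explicit constants and removes a logarithmic factor. It also improves the coverage rate from $D^{-1/5}+\delta_D^{1/2}$ to $D^{-1/3}+\delta_D^{2/3}$, where $D$ is the calibration size and $\delta_D$ is the error of the fitted forecast.
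\end{abstract}

\section{Introduction}

A forecast of geomagnetic activity is more useful when it comes with a prediction region of known coverage. In their overlapping functional time series analysis (OLFTSA), \citet{Yu2026} build such regions from Mahalanobis scores of past residuals. The usual exchangeability argument for conformal prediction does not apply, because the residuals are serially dependent and every score involves a covariance matrix estimated from the calibration sample. Their Theorem~1 bounds the combined effect of these two features on coverage. This paper gives an elementary proof of that theorem.

\subsection{Conformal Coverage under Dependence: Brief Literature}

\citet{CWZ2018} proved approximate validity by comparing fitted scores with stationary oracle scores. They control the empirical distribution function uniformly, using the maximal inequality of \citet[Proposition~7.1]{Rio2017}. \citet{Xu2024} developed this approach for ellipsoidal regions. Their result under strong mixing assumes a known covariance, as does that of \citet{Meyer2026} for kernel scores. For a score function trained separately from the calibration sample, \citet{Oliveira2024} showed that concentration at a single quantile suffices, and \citet[Theorem~1(i)]{Zhai2026} obtained a coverage error of order $D^{-1/3}$ under functional dependence.

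The bound of \citet{Yu2026} combines a mixing term of the form found by \citet{Xu2024} with the risk of the thresholded covariance estimator \citep{Bickel2008} found by \citet[Theorem~2.1]{Chen2013}. That risk bound rests on three Nagaev inequalities, one for each regime of dependence \citep{Liu2013}. We have not seen the supplement containing the original proof of the coverage theorem, so our comparison is with these ingredients, which its main text cites.

\subsection{Our Contribution: Two Variance Bounds}

Our proof uses neither the maximal inequality nor the thresholding risk bound. The main observation is that the coverage theorem assumes a positive definite covariance matrix. For a large threshold, its diagonal entries alone make the bias term in the bound as large, up to a constant, as the variance of the unthresholded estimator. For a small threshold, that variance already appears in the bound. It is therefore enough to bound the variance of a sample covariance, and one calculation serves all three regimes.

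The passage from scores to coverage needs only the variance of a count. Here we combine two existing ideas: setting aside the few badly approximated scores \citep{CWZ2018}, and working at a single quantile \citep{Oliveira2024}.

Section~\ref{sec:region} defines the region, and Section~\ref{sec:theory} states the assumptions and results. Section~\ref{sec:rate} gives the improved rate, and Section~\ref{sec:conclusion} concludes. Complete proofs follow in the Supplementary Materials.

\section{Residuals and Prediction Region}\label{sec:region}

Let $y_d,\hat y_d\in\mathbb R^m$ be the observed and forecast values on patch $d$; the dimension $m$ is written $n-n'$ by \citet{Yu2026}. Patches $1,\dots,D$ are used for calibration, and patch $D+1$ is to be predicted. The centred residuals and their sample covariance are
\[
\hat\eps_d=y_d-\hat y_d-\bar\eps,\qquad
\bar\eps=\frac1D\sum_{d=1}^D(y_d-\hat y_d),\qquad
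\tilde\Sigma=(\tilde\sigma_{jk})=\frac1D\sum_{d=1}^D\hat\eps_d\hat\eps_d^\top .
\]
Fix $\tau,\iota>0$. Let $T$ have entries $\tilde\sigma_{jk}\mathbb I(|\tilde\sigma_{jk}|>\tau)$, and obtain $\hat\Sigma$ from $T$ by raising every eigenvalue below $\iota$ to $\iota$. The oracle forecast errors $\eps_d$ have mean zero and covariance $\Sigma=(\sigma_{jk})$. The fitted and oracle scores are
\[
\hat e_d=\hat\eps_d^\top\hat\Sigma^{-1}\hat\eps_d,\qquad e_d=\eps_d^\top\Sigma^{-1}\eps_d .
\]

For $p\in[0,1]$, let $\hat Q(p)$ be the order statistic of rank $\max(1,\lceil Dp\rceil)$ among $\hat e_1,\dots,\hat e_D$. At most $Dp$ of these scores lie strictly below $\hat Q(p)$, and at most $D(1-p)$ lie strictly above it. Given $\alpha\in(0,1)$ and $\beta\in[0,\alpha]$, the region $\mathcal R^\alpha_{D+1}$ consists of the values of $y_{D+1}$ for which
\[
\hat Q(\beta)\le\hat e_{D+1}\le\hat Q(1-\alpha+\beta).
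\]
We study the coverage error
\[
\mathrm{Gap}=\left|P\left(y_{D+1}\in\mathcal R^\alpha_{D+1}\right)-(1-\alpha)\right| .
\]

We thus read the theorem as a statement about empirical quantiles and any nonrandom $\beta$. Empirical quantiles are the stated convention in the theory of \citet[Section~4]{Xu2024}, which OLFTSA adapts. The implemented algorithm uses a quantile regression fit and optimizes $\beta$ from it. The assumptions place no restriction on that fit, and we make no claim about it.

\section{Assumptions and Coverage Guarantee}\label{sec:theory}

\subsection{Assumptions on the Forecast Errors}

We keep the numbering of \citet{Yu2026}.

\begin{assumption}[Mixing]\label{a:mix}
The sequence $\{\eps_d\}$ is strictly stationary and $\sum_{l\ge1}\alpha_l<M$. Here $\alpha_l$ is the supremum of $|P(\mathcal A\cap\mathcal B)-P(\mathcal A)P(\mathcal B)|$ over all $d$, $\mathcal A\in\sigma(\eps_i:i\le d)$ and $\mathcal B\in\sigma(\eps_i:i\ge d+l)$.
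\end{assumption}

\begin{assumption}[Score distribution]\label{a:lip}
The distribution function $F$ of $e_d$ is Lipschitz with constant $L=L_{D+1}$.
\end{assumption}

\begin{assumption}[Forecast accuracy]\label{a:err}
For a constant $\delta_D$, almost surely,
\[
\frac1D\sum_{d=1}^D\|\hat\eps_d-\eps_d\|^2\le\delta_D^2,\qquad \|\hat\eps_{D+1}-\eps_{D+1}\|\le\delta_D .
\]
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{a:cov}
$\lambda_{\min}(\Sigma)\ge\iota$.
\end{assumption}

The same lower bound holds for $\hat\Sigma$ by construction.

\begin{assumption}[Residual dependence and moments]\label{a:dep}
The residual process has the form $x_d=g(\dots,\zeta_{d-1},\zeta_d)$ with i.i.d.\ innovations $\zeta_i$. Let $x_d^{\{0\}}$ result from replacing $\zeta_0$ by an independent copy, and put $\theta_d=\max_j(\E|x_{dj}-x_{dj}^{\{0\}}|^\omega)^{1/\omega}$. For some $\omega>4$ and $c_1,\dots,c_4>0$,
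\[
\sum_{d\ge l}\theta_d\le c_2l^{-c_1}\quad(l\ge1),\qquad
\max_j\E|x_{dj}|^\omega<c_3,\qquad
\|\eps_d\|^2\le b:=c_4\omega\ \text{ a.s.}
\]
\end{assumption}

The original paper uses one symbol for the raw and the centred residuals. Either may serve as $x_d$, since both have sample covariance $\tilde\Sigma$. We have omitted two of its hypotheses, which we do not need: part (ii) of its Assumption~3 and its bound on $\Var(\|\eps_d\|^2)$.

\subsection{The Coverage Bound}

The first result allows arbitrary dependence of the fitted scores on the data. Write $v=(1/4+2M)/D$.

\begin{prop}[Coverage from approximate scores]\label{prop:count}
Let Assumptions \ref{a:mix} and \ref{a:lip} hold, and let $h,\gamma,\delta\ge0$ be constants. Suppose that, on an event $\mathcal E$ of probability at least $1-\delta$, we have $|\hat e_d-e_d|\le h$ for $d=D+1$ and for all but at most $\gamma D$ indices $d\le D$. Then
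\[
\mathrm{Gap}\le4v^{1/3}+4Lh+2\gamma+2\delta .
\]
\end{prop}

For $\delta\in(0,1)$, the quantities $G=G(D,\tau)$ and $A=A(D,\tau)$ of \citet{Yu2026} can be written as
\begin{align*}
G^2&=\frac\rho\iota+\frac b{\iota^2}\left(\sqrt{C_1A/\delta}+\rho\right),\qquad \rho=\delta_D^2+2\sqrt b\,\delta_D,\\
A&=\sum_{j,k=1}^m\min(\tau^2,\sigma_{jk}^2)+m^2\min\left\{\frac1D,\ \frac{\tau^{2-\omega/2}}{D^{\omega/4}},\ H(\tau)\right\},\\
H(\tau)&=a\,\tau^{2-\omega/2}+C_2\left(N^{-1}+\tau^2\right)e^{-N\tau^2},
\end{align*}
where, with $\tilde c_1=(3+c_1\omega)/(1+\omega/2)$,
\[
(a,N)=\begin{cases}
\left(D^{1-\omega/2},\ D\right), & c_1>1/2-2/\omega,\\
\left(D^{1-\omega/2}(\log D)^{1+\omega/2},\ D/(\log D)^2\right), & c_1=1/2-2/\omega,\\
\left(D^{-(\omega/2)(c_1+1/2)},\ D^{\tilde c_1}\right), & c_1<1/2-2/\omega.
\end{cases}
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:mix}--\ref{a:dep}, there are constants $C_1,C_2$, independent of $\tau$, $D$ and $\omega$, such that for all $D\ge1$, $\alpha\in(0,1)$, $\beta\in[0,\alpha]$ and $\delta\in(0,1)$,
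\begin{equation}\label{eq:original}
\mathrm{Gap}\le\frac{14M^{1/3}(\log D)^{2/3}}{(2D)^{1/3}}+4(LG+2L+1)G+2\delta .
\end{equation}
Moreover,
\begin{equation}\label{eq:sharper}
\mathrm{Gap}\le4(2M/D)^{1/3}+4(L+1)G+2\delta .
\end{equation}
With $\mu=\max(1,c_3)^{1/4}$ and $\kappa=8\mu^2(2\mu+c_2)^2$, one may take
\[
C_1=\max\left\{(1+\sqrt{m\kappa})^2,\ 2\iota^2\right\},\qquad C_2=3e^3 .
\]
\end{theorem}

Inequality \eqref{eq:original} is Theorem~1 of \citet{Yu2026}. The explicit constants and \eqref{eq:sharper} are additional.

\begin{remark}
Our $C_1$ depends on $m$, as the original statement permits. For $\tau\le D^{-1/2}$, the proof gives $A\ge m^2/D$, and $m\kappa$ can be replaced by $\kappa$. For any $\tau$, the assumptions force $m\iota\le\tr\Sigma\le c_4\omega$. Replacing $m$ by $c_4\omega/\iota$ in $C_1$ therefore gives a constant that is free of $m$ and instead depends on the moment order, as the constants of \citet{Chen2013} do.
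\end{remark}

\begin{remark}
The risk bound $\E\fro{T-\Sigma}^2\le C_1A$ would itself require constants depending on $m$, because $H$ lacks a constant that \citet{Chen2013} have in the exponent. To see this, let all $x_{dj}$ be independent symmetric signs, with $\Sigma=I$, $c_1=1$ and $\tau^2=(\log m)/D$. For standard normal $Z$, the central limit theorem and Fatou's lemma give
\[
\liminf_{D\to\infty}D\,\E\fro{T-\Sigma}^2\ge m(m-1)\,\E\{Z^2\,\mathbb I(Z^2>\log m)\}\asymp m^{3/2}\sqrt{\log m},
\]
whereas $\limsup_{D\to\infty}DA\le(1+C_2)m(1+\log m)$.
\end{remark}

\section{Application to the Coverage Rate}\label{sec:rate}

For $\tau$ of order $D^{-1/2}$, optimizing \eqref{eq:original} over $\delta$ gives the rate $D^{-1/5}+\delta_D^{1/2}$ \citep[Remark~1]{Yu2026}. A different choice of $h$ and $\gamma$ in Proposition~\ref{prop:count} improves both exponents under weaker hypotheses.

\begin{corollary}\label{cor:rate}
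Let Assumptions \ref{a:mix}, \ref{a:lip} and \ref{a:cov} hold, and let $\|\eps_d\|^2\le b$ almost surely. Suppose that the inequalities in Assumption~\ref{a:err} hold with probability at least $1-\pi$, for some $\delta_D\le1$. Then
\[
\mathrm{Gap}\le C\left(D^{-1/3}+\delta_D^{2/3}+\tau\right)+2\pi,
\]
where $C$ depends only on $m,b,\iota,L$ and $M$.
\end{corollary}

The allowance $\pi$ is useful for OLFTSA, for which Assumption~\ref{a:err} is verified in probability \citep[Proposition~1]{Yu2026}.

\section{Conclusion}\label{sec:conclusion}

The OLFTSA coverage bound follows from the variance of a count and the variance of a sample covariance. The three regimes in $H$ play no probabilistic role, and the residual process enters only through its fourth moments and the sum of its dependence coefficients. The argument does not quantify the benefit of thresholding in high dimensions, for which tail inequalities remain the appropriate tool.

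\appendix
\section*{Supplementary Materials}

\section{Proof of Proposition \ref{prop:count}}

For a Borel set $B$, the indicators $\mathbb I(\eps_d\in B)$ have variance at most $1/4$. Their covariance at lag $l$ is at most $\alpha_l$, by definition. Hence
\begin{equation}\label{eq:varcount}
\Var\left\{\frac1D\sum_{d=1}^D\mathbb I(\eps_d\in B)\right\}\le v .
\end{equation}
Put $t=v^{1/3}$ and $\eta=2t+2Lh+\gamma+\delta$. We claim that, for every $p\in[0,1]$,
\begin{equation}\label{eq:tails}
P\{\hat e_{D+1}\le\hat Q(p)\}\le p+\eta,\qquad
P\{\hat e_{D+1}\ge\hat Q(p)\}\le1-p+\eta .
\end{equation}

For the first inequality, we may assume that $u=p+\gamma+t$ is less than $1$. Each $U_d=F(e_d)$ is uniform on $[0,1]$, so the fraction $W$ of indices $d\le D$ with $U_d\le u$ has mean $u$. By \eqref{eq:varcount} and Chebyshev's inequality, $P(W\le p+\gamma)\le v/t^2=t$.

Suppose that $\mathcal E$ occurs, $W>p+\gamma$ and $U_{D+1}>u+2Lh$. Then more than $Dp$ indices $d\le D$ satisfy both $U_d\le u$ and $|\hat e_d-e_d|\le h$. For each of them,
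\[
F(\hat e_d)\le u+Lh<F(\hat e_{D+1}),
\]
so $\hat e_d<\hat e_{D+1}$. This forces $\hat e_{D+1}>\hat Q(p)$. The three suppositions fail with total probability at most $\delta+t+(u+2Lh)=p+\eta$, which proves the first inequality. The same argument with $1-F$ and $1-p$ in place of $F$ and $p$ finds more than $D(1-p)$ scores strictly above $\hat e_{D+1}$, and proves the second.

By \eqref{eq:tails}, both $P\{\hat e_{D+1}<\hat Q(p)\}$ and $P\{\hat e_{D+1}\le\hat Q(p)\}$ are within $\eta$ of $p$. The coverage probability equals
\[
P\{\hat e_{D+1}\le\hat Q(1-\alpha+\beta)\}-P\{\hat e_{D+1}<\hat Q(\beta)\},
\]
so $\mathrm{Gap}\le2\eta$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the Efron--Stein inequality \citep[Theorem~3.1]{BLM2013}: if $Z$ is a square-integrable function of independent variables and $Z^{(i)}$ results from replacing the $i$th by an independent copy, then $\Var Z\le\frac12\sum_i\E(Z-Z^{(i)})^2$. The finite case implies the countable case by conditioning on the first $k$ variables, applying Jensen's inequality and letting $k\to\infty$.

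\paragraph{Step 1: Deterministic bounds.}
Let $\Delta_d=\hat\eps_d-\eps_d$ and $r_d=\|\Delta_d\|^2+2\sqrt b\,\|\Delta_d\|$. By Assumption~\ref{a:err} and Cauchy--Schwarz, $r_{D+1}$ and the average of $r_1,\dots,r_D$ are both at most $\rho$. The identity
\[
\hat e_d-e_d=\Delta_d^\top\hat\Sigma^{-1}(\Delta_d+2\eps_d)+\eps_d^\top\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}\eps_d
\]
gives, in terms of the Frobenius norm,
\begin{equation}\label{eq:score}
|\hat e_d-e_d|\le\frac{r_d}\iota+\frac b{\iota^2}\fro{\hat\Sigma-\Sigma}.
\end{equation}

In an orthonormal eigenbasis of $T$, the diagonal entries of $\Sigma$ are at least $\iota$. Raising an eigenvalue of $T$ to $\iota$ therefore cannot increase the Frobenius distance to $\Sigma$. Also $|T_{jk}-\sigma_{jk}|\le\min(\tau,|\sigma_{jk}|)+|\tilde\sigma_{jk}-\sigma_{jk}|$, whether the entry is kept or set to zero. Consequently,
\begin{equation}\label{eq:threshold}
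\fro{\hat\Sigma-\Sigma}\le\Big\{\sum_{j,k}\min(\tau^2,\sigma_{jk}^2)\Big\}^{1/2}+\fro{\tilde\Sigma-\Sigma}.
\end{equation}
Finally, $S=D^{-1}\sum_{d\le D}\eps_d\eps_d^\top$ has mean $\Sigma$, and $\fro{\hat\eps_d\hat\eps_d^\top-\eps_d\eps_d^\top}\le r_d$. Thus
\begin{equation}\label{eq:bias}
\fro{\tilde\Sigma-S}\le\rho,\qquad\text{and hence}\qquad\fro{\E\tilde\Sigma-\Sigma}\le\rho .
\end{equation}

\paragraph{Step 2: The variance of a sample covariance.}
Each $x_{dj}$ has $L^\omega$ norm at most $\mu$. So $\theta_0\le2\mu$ and, as $\theta_l=0$ for $l<0$, we have $\Theta:=\sum_{l\in\mathbb Z}\theta_l\le2\mu+c_2$. Replace $\zeta_i$ by an independent copy and mark the resulting quantities with primes. With bars denoting averages over $d\le D$, bilinearity gives
\[
\tilde\sigma_{jk}-\tilde\sigma'_{jk}
=\frac1D\sum_{d=1}^D\left\{(x_{dj}-x'_{dj})(x_{dk}-\bar x_k)+(x'_{dj}-\bar x'_j)(x_{dk}-x'_{dk})\right\}.
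\]
In each product, one factor has $L^4$ norm at most $\theta_{d-i}$ and the other at most $2\mu$. The left side therefore has $L^2$ norm at most $4\mu s_i/D$, where $s_i=\sum_{d=1}^D\theta_{d-i}$. Since $s_i\le\Theta$ and $\sum_is_i=D\Theta$, the Efron--Stein inequality yields
\begin{equation}\label{eq:varcov}
\Var(\tilde\sigma_{jk})\le8\mu^2\Theta^2/D\le\kappa/D .
\end{equation}

\paragraph{Step 3: A lower bound on $A$.}
Both conclusions are trivial if $G\ge1$. This covers $D=1$, whatever nonnegative value is assigned to $H$: there $\hat\eps_1=0$, so $\delta_1^2\ge\E\|\eps_1\|^2\ge\iota$. Assume from now on that $D\ge2$ and $G<1$. Since $b\ge\tr\Sigma\ge\iota$, we have $G^4\ge C_1A/\iota^2$, and in particular $A<\iota^2$. We claim that
\begin{equation}\label{eq:lower}
A\ge m/D,\qquad\text{and hence}\qquad G^4\ge2/D .
\end{equation}

If $D\tau^2>1$, the diagonal terms alone give $A\ge m\min(1/D,\iota^2)$. As $A<\iota^2$, this minimum is $1/D$.

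If $D\tau^2\le1$, then $\tau^{2-\omega/2}D^{-\omega/4}=(D\tau^2)^{1-\omega/4}/D\ge1/D$. In every regime $N\le3D$, because $(\log2)^2>1/3$ and because $\tilde c_1<1$ in the third regime. Hence $H(\tau)\ge C_2e^{-3}/(3D)=1/D$, and so $A\ge m^2/D$. This proves \eqref{eq:lower}.

\paragraph{Step 4: Coverage.}
By \eqref{eq:varcov} and \eqref{eq:lower}, $\E\fro{\tilde\Sigma-\E\tilde\Sigma}^2\le m^2\kappa/D\le m\kappa A$. Markov's inequality, \eqref{eq:threshold} and \eqref{eq:bias} show that, with probability at least $1-\delta$,
\[
\fro{\hat\Sigma-\Sigma}\le\sqrt A+\sqrt{m\kappa A/\delta}+\rho\le\sqrt{C_1A/\delta}+\rho .
\]
On this event, \eqref{eq:score} gives
\[
|\hat e_{D+1}-e_{D+1}|\le G^2\le G,\qquad\frac1D\sum_{d=1}^D|\hat e_d-e_d|\le G^2 .
\]
At most $GD$ terms of the sum can exceed $G$. Proposition~\ref{prop:count} with $h=\gamma=G$ therefore gives
\[
\mathrm{Gap}\le4v^{1/3}+(4L+2)G+2\delta .
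\]
Now $4v^{1/3}\le4(2M/D)^{1/3}+2(2/D)^{1/3}$, and $(2/D)^{1/3}\le(2/D)^{1/4}\le G$ by \eqref{eq:lower}. This proves \eqref{eq:sharper}. Its first term equals $4^{4/3}M^{1/3}/(2D)^{1/3}$, and $4^{4/3}<7<14(\log2)^{2/3}$, so \eqref{eq:original} follows. \qed

\section{Proof of Corollary \ref{cor:rate}}

Write $\eps_{dj}\eps_{dk}=-b+\int_{-b}^b\mathbb I(\eps_{dj}\eps_{dk}>s)\,ds$. By \eqref{eq:varcount} and Minkowski's inequality, each entry of $S$ has standard deviation at most $2b\sqrt v$. Thus, outside an event of probability at most $\pi+D^{-1/3}$, the inequalities of Assumption~\ref{a:err} hold and
\[
\fro{S-\Sigma}\le2mb\sqrt v\,D^{1/6}=O(D^{-1/3}).
\]
The pointwise bounds in Step~1 of Section~\ref{app:main} then give $\fro{\hat\Sigma-\Sigma}\le m\tau+\rho+O(D^{-1/3})$. Moreover, $\|\Delta_d\|\le\delta_D^{2/3}$ for $d=D+1$ and for all but at most $\delta_D^{2/3}D$ indices $d\le D$. By \eqref{eq:score}, Proposition~\ref{prop:count} applies with
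\[
h=O\left(D^{-1/3}+\delta_D^{2/3}+\tau\right),\qquad\gamma=\delta_D^{2/3},\qquad\delta=\pi+D^{-1/3},
\]
and gives the stated bound. \qed

\begin{thebibliography}{99}

\bibitem[Bickel and Levina(2008)]{Bickel2008}
Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Annals of Statistics} 36, 2577--2604.

\bibitem[Boucheron et~al.(2013)]{BLM2013}
Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press.

\bibitem[Chen et~al.(2013)]{Chen2013}
Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. \emph{Annals of Statistics} 41, 2994--3021.

\bibitem[Chernozhukov et~al.(2018)]{CWZ2018}
Chernozhukov, V., W\"uthrich, K. and Zhu, Y. (2018). Exact and robust conformal inference methods for predictive machine learning with dependent data. \emph{Conference on Learning Theory}, PMLR 75, 732--749.

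\bibitem[Liu et~al.(2013)]{Liu2013}
Liu, W., Xiao, H. and Wu, W. B. (2013). Probability and moment inequalities under dependence. \emph{Statistica Sinica} 23, 1257--1272.

\bibitem[Meyer and Xu(2026)]{Meyer2026}
Meyer, L. and Xu, W. (2026). A kernel nonconformity score for multivariate conformal prediction. arXiv:2604.21595.

\bibitem[Oliveira et~al.(2024)]{Oliveira2024}
Oliveira, R. I., Orenstein, P., Ramos, T. and Romano, J. V. (2024). Split conformal prediction and non-exchangeable data. \emph{Journal of Machine Learning Research} 25(225), 1--38.

\bibitem[Rio(2017)]{Rio2017}
Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

\bibitem[Xu et~al.(2024)]{Xu2024}
Xu, C., Jiang, H. and Xie, Y. (2024). Conformal prediction for multi-dimensional time series by ellipsoidal sets. arXiv:2403.03850.

\bibitem[Yu et~al.(2026)]{Yu2026}
Yu, Y., Zou, S., Pulkkinen, T. and Chen, Y. (2026). Stable multivariate functional time series prediction for major geomagnetic indices. arXiv:2606.14417.

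\bibitem[Zhai et~al.(2026)]{Zhai2026}
Zhai, P. S., Cheng, M. and Wu, W. B. (2026). Conformal coverage of time series: Validity and inference. arXiv:2609.33868.

\end{thebibliography}

\end{document}
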